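\documentclass[12pt,onecolumn,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\def\qed{\hfill $\Box$\par\medskip}
\def\Huff{\mathrm{Huff}}
\def\SS{\mathcal{S}}
\def\CC{\mathcal{C}}
\def\TT{\mathcal{T}}
\def\a{\mathrm{a}}
\def\E{\mathbb{E}}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\noindent\emph{Proof of #1}:}

\begin{document}

\title{The Largest Gain over Huffman Code in the Class of $k$-bit Delay Decodable Codes, and the Worst-Case Redundancy for Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-bit delay decodable code compresses an independent and identically distributed (i.i.d.) source with finitely many code tables and lets the decoder look $k$ bits ahead.
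Hashimoto and Iwata showed that, for $k=1$, no such code is shorter on average than the Huffman code.
This paper extends their theorem to every $k\ge1$: a $k$-bit delay decodable code saves at most $1-2^{1-k}$ bits per symbol over the Huffman code, and this constant is best possible.
It also proves that, for all sufficiently large $k$, the worst-case redundancy of optimal $k$-bit delay decodable codes, over all i.i.d.\ sources on all finite alphabets, is exactly $2^{1-k}$.
The exact value was previously known for $k\le2$.
The threshold on $k$ in the second result is not made explicit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let an i.i.d.\ source emit symbols of a finite alphabet $\SS$ of size $\sigma\ge2$ with positive probabilities $\mu(s)$, and let $H$ be its entropy in bits.
An encoder replaces each symbol by a word over $\CC:=\{0,1\}$, and a decoder reads the result from left to right.
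If the encoder has one code table, then the least average codeword length of a uniquely decodable code is the length $L_\Huff$ of the Huffman code \cite{Huffman,McMillan}.
The \emph{redundancy} $L_\Huff-H$ is less than $1$ and can be arbitrarily close to $1$.

An encoder with several code tables can do better if the decoder may look ahead.
For example, take $(\mu(\a),\mu(\mathrm b),\mu(\mathrm c))=(0.98,0.01,0.01)$, so that $L_\Huff=1.02$.
The code in Table~\ref{tab:ex} encodes a symbol $s$ with its current table $f_i$ and then moves to the table with index $\tau_i(s)$.
Each symbol is determined by its codeword and the next $3$ bits.
The average codeword length is $0.3176\ldots$, a gain of about $0.70$ bits per symbol.

\begin{table}[h]
\caption{A $3$-bit delay decodable code. The empty word is denoted by $\lambda$.}
\label{tab:ex}
\centering
\begin{tabular}{clclclclc}
\hline
$s$ & $f_0(s)$ & $\tau_0(s)$ & $f_1(s)$ & $\tau_1(s)$ & $f_2(s)$ & $\tau_2(s)$ & $f_3(s)$ & $\tau_3(s)$\\
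\hline\hline
a & $\lambda$ & 1 & $\lambda$ & 2 & $\lambda$ & 3 & 0 & 0\\
b & 1110 & 0 & 1100 & 0 & 1010 & 0 & 1000 & 0\\
c & 1111 & 0 & 1101 & 0 & 1011 & 0 & 1001 & 0\\
\hline
\end{tabular}
\end{table}

The AIFV codes of Yamamoto, Tsuchihashi, and Honda \cite{YTH} are codes of this kind with two tables and a delay of $2$ bits.
Hu, Yamamoto, and Honda \cite{Hu} showed that their worst-case redundancy is $1/2$.
They also introduced AIFV-$m$ codes, which have $m$ tables and a delay of $m$ bits, and whose worst-case redundancy is $1/m$ for $m=3,4,5$ \cite{Hu,Fujita}.

Hashimoto and Iwata \cite{HI1} defined the class of all $k$-bit delay decodable codes with finitely many tables; see also Sugiura et al.\ \cite{Sugiura1,Sugiura2}.
Write $L_k$ for the least average codeword length in this class.
The main theorem of \cite{HI1} is that $L_1\ge L_\Huff$.
The same authors later proved that AIFV codes attain $L_2$ \cite{HI2}, and they bounded the number of tables needed to attain $L_k$ \cite{HI3,HI4}.
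Hence $\sup_\mu(L_k-H)$ equals $1$ for $k\le1$ and $1/2$ for $k=2$.
For a fixed source, finite-precision arithmetic coding has a redundancy that decays exponentially in the number of code bits held by the decoder; see the discussion in \cite[Section~I]{SMFZ}, a paper that itself measures delay in source symbols.
To our knowledge, neither the largest gain $\sup_\mu(L_\Huff-L_k)$ nor the worst-case redundancy $\sup_\mu(L_k-H)$ has been determined for any $k\ge3$.

In this paper, we prove the following, where the suprema are over all finite alphabets:
\begin{align}
\sup_\mu\,(L_\Huff-L_k)&=1-2^{1-k} &&\text{for every } k\ge1, \label{eq:main1}\\
\sup_\mu\,(L_k-H)&=2^{1-k} &&\text{for all sufficiently large } k. \label{eq:main2}
\end{align}
The case $k=1$ of (\ref{eq:main1}) is the theorem of \cite{HI1}.
The inequality ``$\ge$'' in (\ref{eq:main2}) holds for every $k\ge1$.
Most of the work goes into the inequality ``$\le$'', which we obtain only for $k\ge k_0$, where $k_0$ is a large absolute constant that we do not compute.
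The range $3\le k<k_0$ of (\ref{eq:main2}) is left open.

\section{Preliminaries}
\label{sec:prelim}

We fix $k\ge1$ and put $N:=2^k$.
We write $\pmb x\preceq\pmb y$ if $\pmb x$ is a prefix of $\pmb y$.
The symbol $|\cdot|$ denotes the length of a word or the measure of a subset of $[0,1)$.
Intervals are half-open, $\log$ is to base $2$, and $h$ is the binary entropy function.
Let $\a$ be a most probable symbol, let $\varepsilon:=1-\mu(\a)$, and let $\nu:=\mu/\varepsilon$ be the conditional distribution on $\SS\setminus\{\a\}$.
Then $H=h(\varepsilon)+\varepsilon H(\nu)$.
Appendix~B lists the main notation.

\subsection{$k$-bit Delay Decodable Code-Tuple}

We recall the model of \cite{HI1}.
A \emph{code-tuple} $F$ has a finite set $[F]$ of indices and, for each $i\in[F]$, mappings $f_i:\SS\to\CC^*$ and $\tau_i:\SS\to[F]$.
They extend to words by $f_i^*(\lambda)=\lambda$, $\tau_i^*(\lambda)=i$, $f_i^*(s\pmb x)=f_i(s)f^*_{\tau_i(s)}(\pmb x)$, and $\tau_i^*(s\pmb x)=\tau^*_{\tau_i(s)}(\pmb x)$.

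\begin{definition}
\label{def:class}
Let $F$ be a code-tuple.
\begin{enumerate}[(i)]
\item $F$ is \emph{extendable} if no $f_i^*$ is identically $\lambda$.
\item $F$ is \emph{$k$-bit delay decodable} if the following holds for all $i\in[F]$, $\pmb x\in\SS^*$, and $\pmb c\in\CC^k$: among the words $\pmb x'$ with $f_i^*(\pmb x)\pmb c\preceq f_i^*(\pmb x')$, either all or none satisfy $\pmb x\preceq\pmb x'$.
\item $F$ is \emph{regular} if the Markov chain that moves from $i$ to $\tau_i(s)$ with probability $\mu(s)$ has a unique stationary distribution $\pi$. Its \emph{average codeword length} is then $L(F):=\sum_i\pi_i\sum_s\mu(s)|f_i(s)|$.
\end{enumerate}
Let $\mathcal F_k$ be the class of code-tuples with all three properties, and let $L_k:=\inf_{F\in\mathcal F_k}L(F)$.
\end{definition}

\subsection{$k$-Sets and Potentials}

For $\pmb w\in\CC^*$, the \emph{cell} $[\pmb w]$ is the interval of numbers in $[0,1)$ whose binary expansion begins with $\pmb w$.
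For $X\subseteq[0,1)$, let $\pmb wX$ be the image of $X$ under the increasing affine map from $[0,1)$ onto $[\pmb w]$.
The \emph{hull} $\hull X$ is the smallest cell containing $X$.
The \emph{units} of a cell $v$ are its $N$ subcells of length $|v|/N$.

\begin{definition}
A \emph{$k$-set} is a non-empty union of units of some cell; it is then also a union of units of its own hull.
A \emph{mode} is a $k$-set with hull $[0,1)$.
A \emph{split} of a $k$-set $X$ is a family $(X_s)_{s\in\SS}$ of disjoint $k$-sets contained in $X$.
A \emph{potential} is a real function $\Phi$ on $k$-sets such that $\Phi(\pmb wX)=|\pmb w|+\Phi(X)$.
It \emph{certifies} a number $g$ if every split of every $k$-set satisfies
\begin{equation}
\label{eq:cert}
\sum_{s\in\SS}\mu(s)\Phi(X_s)\ge\Phi(X)+g.
\end{equation}
\end{definition}

There are finitely many modes, and every $k$-set is uniquely of the form $\pmb wA$ with $A$ a mode.
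The description of a code table by its possible next $k$ bits is from \cite{HI3,Sugiura1}, and the passage from $\pmb wA$ to $A$ corresponds to the rotation of \cite{HI1}.
The next lemma combines this description with the usual duality for average-cost decision processes \cite{Puterman}, a tool closely related to the cost updating in \cite{Sugiura2}.

\begin{lemma}
\label{lem:dual}
$L_k$ is the largest number certified by a potential, and it is attained by some $F\in\mathcal F_k$.
\end{lemma}
\pf{Lemma \ref{lem:dual}}
Let $F\in\mathcal F_k$.
Let $P_i$ be the union of the cells $[\pmb c]$, $\pmb c\in\CC^k$, such that $\pmb c\preceq f_i^*(\pmb x)$ for some $\pmb x$.
By extendability, $P_i$ is a $k$-set, and it contains the $k$-sets $f_i(s)P_{\tau_i(s)}$.
If two of these met, we would have $s\ne s'$ and $\pmb c\in\CC^k$ such that $f_i(s)\pmb c$ is a prefix of both some $f_i^*(s\pmb x)$ and some $f_i^*(s'\pmb x')$, contrary to Definition~\ref{def:class}~(ii).
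So they form a split of $P_i$.
Averaging (\ref{eq:cert}) with the weights $\pi_i$ gives $L(F)\ge g$ for every certified $g$.

Conversely, for each mode $A$ and each family of modes $(A_s)$ that occurs in a split $(\pmb w_sA_s)$ of $A$, keep one such split of least cost $\sum_s\mu(s)|\pmb w_s|$.
Maximizing $g$ subject to (\ref{eq:cert}) for these splits is a finite linear program in $g$ and the values of $\Phi$ on modes.
Its dual minimizes the mean cost over the stationary distributions on the kept splits, and the dual is feasible.
Take optimal solutions of both.
By complementary slackness, each mode of positive mass has a split that attains equality in (\ref{eq:cert}) and leads only to modes of positive mass.
Fix one such split for each of these modes, restrict to a minimal non-empty closed set of modes, and put $f_A(s):=\pmb w_s$ and $\tau_A(s):=A_s$.
This code-tuple $F$ is regular, and $L(F)=g$.

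Fix a starting mode $A$ and put $X(\pmb x):=f_A^*(\pmb x)\tau_A^*(\pmb x)$.
These sets shrink strictly as $\pmb x$ is extended, and they are disjoint for incomparable words.
They become arbitrarily small, whereas modes have measure at least $1/N$, so $F$ is extendable.
Suppose $f_A^*(\pmb x)\pmb c\preceq f_A^*(\pmb x')$ with $\pmb c\in\CC^k$, so that $X(\pmb x')\subseteq[f_A^*(\pmb x)\pmb c]$.
If $[\pmb c]\subseteq\tau_A^*(\pmb x)$, then $X(\pmb x')\subseteq X(\pmb x)$, whence $\pmb x\preceq\pmb x'$.
Otherwise $X(\pmb x')\cap X(\pmb x)=\emptyset$, whence $\pmb x\not\preceq\pmb x'$.
Thus $F\in\mathcal F_k$.
\qed

\begin{example}
\label{ex:log}
By Gibbs' inequality, $\Phi(X)=-\log|X|$ certifies $H$, so $L_k\ge H$.
If $k=1$, then every $k$-set is a cell and every split is a prefix code.
The same potential then certifies $L_\Huff$, which recovers the theorem of \cite{HI1}.
\end{example}

\subsection{Layouts and Losses}

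A \emph{layout} assigns a $k$-set $A(\pmb x)$ to each $\pmb x\in\SS^*$ so that $(A(\pmb xs))_s$ is a split of $A(\pmb x)$.
It is an interval-mapping encoder in the generalized sense of \cite{SMFZ}, and it need not have finite memory.

\begin{lemma}
\label{lem:layout}
There is a constant $C$, depending only on $k$ and $\mu$, such that for every layout and every stopping time $T$ of finite mean, the word $\pmb X$ of the first $T$ source symbols satisfies
\[
(L_k-H)\ln2\cdot\E T\le\E\ln\frac{\mu(\pmb X)}{|A(\pmb X)|}+C.
\]
\end{lemma}
\pf{Lemma \ref{lem:layout}}
Let $\Phi$ certify $L_k$.
The function $\Phi(X)+\log|X|$ takes finitely many values.
Summing (\ref{eq:cert}) up to time $\min\{T,j\}$ and letting $j\to\infty$ shows that $L_k\,\E T$ is at most $\E[-\log|A(\pmb X)|]$ plus a constant.
Wald's identity gives $H\,\E T=\E[-\log\mu(\pmb X)]$.
\qed

By averaging, the lemma also applies to layouts chosen at random.

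Suppose that an event holds an interval $J$ and is partitioned into events with conditional probabilities $P_i$, which receive disjoint intervals $J_i\subseteq J$.
The \emph{loss} of this operation is $\sum_iP_i\ln(P_i|J|/|J_i|)\ge0$.
Discarding a part of $J$ is the case of a single event.
The losses of successive operations, weighted by their probabilities, add up to the loss of the combined operation.
By the log-sum inequality, the expectation in Lemma~\ref{lem:layout} is at most the total loss of any process that starts from $[0,1)$ and refines the sets $A(\pmb X)$.
If the $J_i$ fill $J$, then $\ln u\le u-1$ gives
\begin{equation}
\label{eq:chi}
\text{loss}\le\frac1{|J|}\sum_i\frac{(|J_i|-P_i|J|)^2}{|J_i|}.
\end{equation}

\section{The Largest Gain over Huffman Code}
\label{sec:gain}

This section proves the first main result.

\begin{theorem}
\label{thm:gain}
For every $k\ge1$, every source, and every $F\in\mathcal F_k$, we have
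\[
L(F)\ge L_\Huff-(1-2^{1-k}).
\]
For no $k\ge1$ and no alphabet size $\sigma\ge2$ can $1-2^{1-k}$ be replaced by a smaller constant.
\end{theorem}

We first estimate $L_k$ for almost deterministic sources.
For the remaining sources, the entropy bound will suffice.

\subsection{Almost Deterministic Sources}

\begin{lemma}
\label{lem:det}
Let $\varepsilon\le1/N$.
\begin{enumerate}[(i)]
\item $L_k<H+2/N$.
\item If $k\ge2$, then $L_k\ge2/N+\varepsilon(H(\nu)+k-1)$.
\end{enumerate}
\end{lemma}
\pf{Lemma \ref{lem:det}}
(Proof of (i))
We use Golomb's run-length code \cite{Golomb}, as in Table~\ref{tab:ex}.
In the mode $[0,n/N)$, where $N/2<n\le N$, give $[0,(n-1)/N)$ to $\a$, and divide the last unit among the other symbols by a Huffman code for $\nu$.
These symbols cost less than $k+H(\nu)+1$ bits on average.
The symbol $\a$ costs one bit if $n=N/2+1$ and nothing otherwise.
The stationary probability of $n$ is proportional to $(1-\varepsilon)^{N-n}$, so that of $n=N/2+1$ is at most $2/N$.
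Hence $L_k<2/N+\varepsilon(k+1+H(\nu))$.
Since $\varepsilon\le1/N\le1/2$, we have
\begin{equation}
\label{eq:h}
h(\varepsilon)=\varepsilon\log\frac1\varepsilon+(1-\varepsilon)\log\frac1{1-\varepsilon}\ge k\varepsilon+\varepsilon,
\end{equation}
and (i) follows.

(Proof of (ii))
Let $G$ agree with $-\log$ at the powers of two and be linear in between.
Then $G\ge-\log$, and $\Phi(X):=G(|X|)$ is a potential.
Consider a split of $X$, and multiply all measures by the power of two that turns $|X|$ into a number $y\in(1/2,1]$.
Let $y-u$ be the scaled measure of $X_\a$.
A $k$-set has at most $N$ units, so a scaled measure in $(1/2,1]$ is a multiple of $1/N$.
It follows that $y\ge1/2+1/N$ and $u\ge1/N$.
In particular, $G(y)\le1-2/N$.

The slope of $G$ on $(0,1]$ is at most $-2$, so $G(y-u)-G(y)\ge2u$.
The sets $X_s$ with $s\ne\a$ have total scaled measure at most $u$.
By Gibbs' inequality,
\[
\sum_s\mu(s)\Phi(X_s)-\Phi(X)\ge2(1-\varepsilon)u+\varepsilon\Big(H(\nu)+\log\frac1u-1+\frac2N\Big).
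\]
The right-hand side increases for $u\ge1/N$, because $2(1-\varepsilon)\ge3/2>1/\ln2\ge\varepsilon/(u\ln2)$.
At $u=1/N$ it equals $2/N+\varepsilon(H(\nu)+k-1)$.
Now apply Lemma~\ref{lem:dual}.
\qed

\subsection{Proof of Theorem \ref{thm:gain}}

We use Gallager's bounds \cite{Gallager}: if the largest probability of a source is $p$, then the redundancy of its Huffman code is at most $p+0.087$, and it is at most $2-h(p)-p\le p$ when $p\ge1/2$.

\medskip
\pf{Theorem \ref{thm:gain}}
The inequality for $k=1$ is Example~\ref{ex:log}, so let $k\ge2$.
Encoding $\a$ by $0$, and the other symbols by $1$ followed by a Huffman code for $\nu$, shows that
\begin{equation}
\label{eq:huff}
L_\Huff\le1+\varepsilon(H(\nu)+r),
\end{equation}
where $r<1$ is the redundancy of that Huffman code.

If $\varepsilon\le1/N$, the inequality follows from (\ref{eq:huff}) and Lemma~\ref{lem:det}~(ii).

If $1/N\le\varepsilon\le1/2$, then $h(\varepsilon)-\varepsilon\ge2/N$, by concavity and by (\ref{eq:h}) at $\varepsilon=1/N$.
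So (\ref{eq:huff}) gives $L_k\ge H\ge L_\Huff-1+2/N$.

If $p:=\mu(\a)<1/2$, it suffices to show $L_\Huff-H\le1/2$.
For $p\le0.4$ this is Gallager's first bound.
For $0.4<p<1/2$, (\ref{eq:huff}) gives $L_\Huff-H\le1-h(p)+\varepsilon r$.
If $\max\nu\ge1/2$, then $r\le p/\varepsilon$, and $1-h(p)+p\le1/2$ by convexity.
Otherwise $1-h(p)+\varepsilon r\le0.03+0.6\cdot0.587<1/2$.

Finally, fix $k\ge1$ and $\sigma$, and let $\varepsilon\to0$.
Then $H\to0$ while $L_\Huff\ge1$, so Lemma~\ref{lem:det}~(i) shows that the constant is best possible.
\qed

\section{The Worst-Case Redundancy}
\label{sec:red}

This section proves the second main result.

\begin{theorem}
\label{thm:red}
There is an absolute constant $k_0$ such that the following holds for all $k\ge k_0$.
Every source satisfies $L_k<H+2^{1-k}$, and
\[
\sup_\mu\,(L_k-H)=2^{1-k}
\]
for each alphabet size $\sigma\ge2$.
Moreover, $L_k-H\le0.97\cdot2^{1-k}$ if $\max_s\mu(s)<1-2^{-k}$.
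\end{theorem}

In view of Lemma~\ref{lem:det}, we need layouts for $\varepsilon>1/N$ that lose less than $(2\ln2)/N\approx1.386/N$ per symbol.
We shall reach $(4/3+o(1))/N$.
There are two obstacles.
A short interval around the midpoint of a long cell has few units, so it cannot be divided accurately.
Also, a symbol of tiny probability takes a whole unit away from its neighbor.
The argument is organized as follows.
\begin{enumerate}
\item Subsection~\ref{subsec:bundle} removes the dependence on the alphabet size.
\item Subsection~\ref{subsec:skew} treats $1/N<\varepsilon\le k^{-6}$, where the first obstacle gives the main term.
\item Subsection~\ref{subsec:bal} treats $\varepsilon>k^{-6}$, where the second obstacle gives the main term.
\item Subsection~\ref{subsec:final} combines the estimates.
\end{enumerate}
Throughout, $k$ is large, and $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, uniformly in the source and in all other data.

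The \emph{center} of an interval $J$ is the midpoint of $\hull J$.
It is interior to $J$ and divides $J$ into two \emph{sides}.
We often use the following two facts.
\begin{enumerate}
\item[(H1)] An interval that lies in one half of a cell, within distance $D$ of the midpoint, is contained in a cell of length less than $2D$ adjacent to that midpoint.
\item[(H2)] Disjoint intervals have distinct hulls.
\end{enumerate}

\subsection{Bundles of Rare Symbols}
\label{subsec:bundle}

Given a distribution $\rho$, call a symbol \emph{rare} if its probability is at most $N^{-10}$.
Group the rare symbols into at most $2k+1$ \emph{bundles}, each of probability at most $1/k$.
The \emph{items} of $\rho$ are the bundles and the symbols that are not rare.
There are $O(N^{10})$ items.

\begin{lemma}
\label{lem:bundle}
Let a bundle $Z$ hold an arbitrary interval $J$.
We can partition $Z$ into \emph{blocks} and give them disjoint cells in $J$ so that $\rho(Z)\cdot\mathrm{loss}=O(N^{-2})$.
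Each block has at most $N^2$ symbols, and their probabilities differ by a factor of at most $2$.
\end{lemma}
\pf{Lemma \ref{lem:bundle}}
Let $g$ be the power of two in $(|J|N^{-2}/2,\,|J|N^{-2}]$, and let $J'$ be the union of the cells of length $g$ inside $J$.
Put $c:=|J'|/\max\{\rho(Z),N^{-3}\}$, and give each $s\in Z$ the size $c\rho(s)\le|J|N^{-7}$.
For each power of two $\ell$, consider the symbols with size in $(\ell,2\ell]$.
From them, greedily form blocks of total size in $[N^2\ell,(N^2+2)\ell)$, each of which gets a cell of length $N^2\ell$.
Fewer than $N^2$ symbols are left over; each forms a block by itself and gets a cell of length $\ell$.
All these lengths are at most $g$, and their sum is at most $|J'|$.
So the cells can be packed into $J'$ in decreasing order.

The loss is $\ln(|J|/(c\rho(Z)))$ plus the mean of $\ln(\text{size of block}/\text{length of cell})$.
The first term, multiplied by $\rho(Z)$, is $O(N^{-2})$.
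In the second, the logarithm is at most $2N^{-2}$ except for the leftover symbols.
For these it is at most $\ln2$, and their total $\rho$-probability is $O(N^{-8})$.
\qed

\subsection{Sources with a Dominant Symbol}
\label{subsec:skew}

The goal of this subsection is the following lemma.

\begin{lemma}
\label{lem:skew}
If $1/N<\varepsilon\le k^{-6}$, then $(L_k-H)\ln2\le(4/3+o(1))/N$.
\end{lemma}

Put $t:=\varepsilon N>1$.
For $y>0$, let $m(y)$ be the integer $m\ge1$ with
\[
\frac{2(m-1)m}{2m-1}<y\le\frac{2m(m+1)}{2m+1},
\]
and let $d(y):=m(y)-y+y\ln(y/m(y))$.
The function $m(y)$ is non-decreasing, and it satisfies $|m(y)-y|<1$ and $m(y)\ge3y/4$.
We also define
\[
\varphi_0(y):=\min\{0.7y,\ 0.105,\ 0.21/y\},\qquad
\varphi(y):=\begin{cases}\varphi_0(y)+k^{-2}\min\{y,1\}&\text{if }y\le t,\\0&\text{if }y>t,\end{cases}
\]
and the constants $\alpha:=0.105+k^{-2}\ge\max\varphi$ and $\gamma:=0.7+(k+3)k^{-2}$.
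The next two lemmas are elementary and are proved in Appendix~A.

\begin{lemma}
\label{lem:d}
\begin{enumerate}[(i)]
\item $d(y)/m(y)\le\delta(y):=\min\{1,\ 0.105/y,\ 0.14/y^2\}$ for $y>0$, and $d(y)\le1/6$ for $y\ge1/2$.
\item Let $m=m(\varepsilon n)\le n/2$. Giving $m$ out of $n$ units to an event of probability $\varepsilon$, and the rest to its complement, loses at most $d(\varepsilon n)/n+2/n^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:phi}
\begin{enumerate}[(i)]
\item If any two members of a family of positive numbers $y_i$ differ by a factor of at least $2$, then $\sum_i\varphi(y_i)\le\gamma$.
\item Let $w$ be a positive monotone function on an interval $R$, and let the points $z_i\in R$ be at mutual distances at least $\ell$. Then $\ell\sum_i\varphi(w(z_i))\le\int_R\varphi(w(\xi))\,d\xi+\alpha\ell$.
\end{enumerate}
\end{lemma}

For an interval $J$, put
\[
y(J):=\frac{t|J|}{|\hull J|},\qquad
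\Psi(J):=\frac{\varphi(y(J))}{y(J)}\le1,\qquad
\omega(J):=t|J|\Psi(J)=|\hull J|\,\varphi(y(J)).
\]
We parse the source into \emph{phrases} $\a^js$ with $j\ge0$ and $s\ne\a$.
The quantity $\Psi(J)$ will pay for starting a phrase in $J$, and we call $\omega(J)$ the \emph{weight} of $J$.
We distinguish two cases, each with its own parameter $\Lambda$:
\[
\text{Case I: } t\le N^{1/5},\ \Lambda:=2^{\lceil k/2\rceil};\qquad
\text{Case II: } t>N^{1/5},\ \Lambda:=0.
\]

\paragraph{The layout of a phrase.}
Let a concatenation $\pmb x$ of phrases hold an interval $J$.
We shrink a \emph{current interval}, initially $J$, by the following operations.
Units and sides are taken with respect to a \emph{reference cell} containing the current interval, and to the midpoint of that cell.
To \emph{trim} is to discard the incomplete units at both ends.

A \emph{step} applies to a current interval of $n$ whole units.
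It defines $A(\pmb x\a^j)$ to be this interval, where $j$ is the number of earlier steps, and removes $m(\varepsilon n)$ units from one end.
The removed part is a \emph{region}, which will be divided among the words $\pmb x\a^js$, $s\ne\a$.

A \emph{sweep} begins by trimming.
Let the shorter side then have $b\ge0$ units.
If $b>\Lambda$, choose $\theta$ uniformly from $\{1,\dots,\Lambda\}$, or $\theta=0$ in Case~II.
Discard $\theta$ units at the outer end of the shorter side and $\Lambda-\theta$ units at the other end.
Then make steps on the shorter side as long as the total length of their regions remains at most $b-\Lambda$.
Finally, whether or not $b>\Lambda$, discard what is left of the shorter side.
Note that $\theta$ translates the regions of the sweep but does not affect their number or lengths.

A phrase is laid out in three stages.
\begin{enumerate}
\item \emph{Reduction} (only in Case~II, and only if $y(J)>k^3$). With reference cell $\hull J$, trim and make steps on the currently longer side until $\varepsilon n\le k^3$.
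\item \emph{First sweep.} If $y(J)>0.15$, make a sweep with reference cell $\hull J$. Otherwise just discard the shorter side of $J$.
\item \emph{Later sweeps.} Make sweeps forever, each with the hull of the current interval as its reference cell.
\end{enumerate}
Each region is divided into intervals $J_s$, $s\ne\a$, by one of the next two lemmas, and the following phrase starts from $J_s$.
Starting from $[0,1)$, this defines a random layout.
Random offsets are also used in \cite{SMFZ}, to make intervals avoid certain dyadic points.

\begin{lemma}
\label{lem:regI}
In Case~I, let $R$ be a region of $m\le t+1$ units whose position is uniform modulo $\Lambda$ units.
Divide $R$ in proportion to $\nu$, with lengths non-increasing from left to right.
Then there is no loss, and $\E\sum_s\nu(s)\Psi(J_s)\le(\gamma+2\alpha+o(1))/t$.
\end{lemma}
\pf{Lemma \ref{lem:regI}}
Measure lengths in units, identify $R$ with $[0,m)$, and let $w(\xi)$ be the length of the interval $J_s$ containing $\xi$.
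We have $\sum_s\nu(s)\Psi(J_s)=\sum_s\omega(J_s)/(tm)$.
We sort the weights by the length $\ell$ of the hull, using (H2).

For $\ell\le1$, they sum to at most $\int_R\varphi(tw(\xi)/\ell)\,d\xi+\alpha\ell$ by Lemma~\ref{lem:phi}~(ii).
For $2\le\ell\le\Lambda$, the center is one of the points $i=1,\dots,m-1$, and each of these is the midpoint of a cell of length $\ell$ with probability $1/\ell$.
So the expected sum is at most $\sum_i\varphi(tw(i)/\ell)$.
Since $w(\xi)\ge w(i)$ for $i-1\le\xi<i$, Lemma~\ref{lem:phi}~(i) gives
\[
\sum_{\ell\le1}\varphi(tw(\xi)/\ell)+\sum_{\ell\ge2}\varphi(tw(i)/\ell)\le\gamma.
\]
Integrating, with the second sum omitted for $i=m$, we see that the hulls with $\ell\le\Lambda$ contribute at most $\gamma m+2\alpha\le(\gamma+2\alpha)m$.

For $\ell>\Lambda$, the center is a point of the grid of spacing $\Lambda$.
The region has at most one such interior point, and has one with probability at most $m/\Lambda$.
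A weight is at most $tm$, so the contribution is at most $tm^2/\Lambda=o(m)$.
\qed

\begin{lemma}
\label{lem:regII}
In Case~II, let $q$ be the largest probability of an item of $\nu$.
Every region $R$ can be divided with loss $o(1/t)$ so that
\[
\sum_s\nu(s)\Psi(J_s)\le\frac{1+o(1)}{t|R|}\Big(|\hull R|\,\varphi(q\,y(R))+2\alpha|R|\Big).
\]
\end{lemma}
\pf{Lemma \ref{lem:regII}}
Put $\beta:=t^{-2/3}$.
We first describe how to \emph{align} finitely many cut points in a cell $c$.
Go through the cells $v\subseteq c$ with $|v|\ge N^{-11}|c|$ in order of decreasing length.
If some cut is within $\beta|v|$ of the midpoint of $v$, move one such cut onto the midpoint, by the map that fixes the ends of $v$ and is linear on both sides of the cut.
Later maps do not move this midpoint.
The composition has slopes $1+O(k\beta)$.
Hence, in the end, the midpoint of each such $v$ is either a cut or at distance at least $\beta|v|/2$ from every cut.
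So an interval $I$ between consecutive cuts whose hull is such a $v$ has $y(I)\ge t^{1/3}/2$, and $\varphi(y(I))\le2k^{-2}$.
The cells $v$ have $O(k)$ different lengths, so by (H2) these intervals have total weight $O(|c|/k)$.

Now divide $R$ among the items of $\nu$ in proportion to their probabilities, in an order such that a largest item covers the center $z$ of $R$.
To find this order, place the other items from left to right, and insert the largest just before the first one that would cover $z$, or at the end if there is none.
Each side of $R$ is a union of cells whose lengths decrease strictly away from $z$.
Call the points between consecutive cells on a side \emph{junctions}.
The junction at the outer end of a cell $c$ is the midpoint of a cell of length $2|c|$.
Align the cuts within each of these cells $c$.
By (\ref{eq:chi}), the loss is $O(k^2\beta^2)=o(1/t)$.

Consider the intervals of the symbols that are not rare.
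They have length at least $N^{-11}|R|$.
Only the largest item can have center $z$, and its weight is then at most $(1+o(1))|\hull R|\varphi(q\,y(R))$.
The intervals centered at junctions have total weight at most $2\alpha|R|$.
Each remaining interval has its hull inside one of the cells $c$, so these have total weight $O(|R|/k)$.
Moreover, $\nu(s)\Psi(J_s)=(1+o(1))\omega(J_s)/(t|R|)$.

Finally, apply Lemma~\ref{lem:bundle} to each bundle, divide the cell of each block proportionally, and align the cuts in it.
This adds $O(kN^{-2}+k^2\beta^2)=o(1/t)$ to the loss and $O(1/(kt))$ to the sum in the statement.
\qed

\pf{Lemma \ref{lem:skew}}
Let a phrase start from $J$, and let $J'$ be the interval from which the next phrase starts.
We claim that
\begin{equation}
\label{eq:phrase}
\E[\text{loss of the phrase}]+\E\Psi(J')\le\Psi(J)+\frac{4/3+o(1)}t.
\end{equation}
The lemma follows from this.
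Indeed, $i$ phrases have expected length $i/\varepsilon$, and by (\ref{eq:phrase}) the first $i+1$ phrases lose at most $1+(i+1)(4/3+o(1))/t$.
We apply Lemma~\ref{lem:layout} and let $i\to\infty$.
Put $y:=y(J)$.

\emph{The first sweep.}
If $y\le0.15$, it loses at most $\ln2\le\varphi_0(y)/y$.
Otherwise let it start with a length of $n_1$ units, and put $y_1:=\varepsilon n_1$, so that $y_1=y$ if there is no reduction.
Its steps never take $n$ below $n_1/2-1$.
Since $\delta$ is non-increasing, a step from $n$ to $n-m$ has $d(\varepsilon n)/n\le\int_{n-m}^n\delta(\varepsilon u)\,du/u$.
The terms $2/n^2$ sum to $O(1/n_1)$, and $O(\Lambda+y_1+1)$ units are discarded.
In both cases $\varepsilon(\Lambda+y_1+1)=O(k^{-3})$.
Thus, by Lemma~\ref{lem:d}, the sweep loses at most
\begin{equation}
\label{eq:first}
\int_{y_1/2}^{y_1}\delta(u)\frac{du}u+\frac{O(k^{-3})}{y_1}\le\frac{\varphi_0(y_1)+O(k^{-3})}{y_1}.
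\end{equation}

\emph{The later sweeps.}
Each starts from an interval adjacent to the midpoint of the previous reference cell.
So its longer side has exactly $N/2$ units, and $\varepsilon n\ge t/2\ge1/2$ in all its steps.
Each step therefore loses at most $1/(3N)+8/N^2$, and the expected number of steps reached is at most $1/\varepsilon$.
All later sweeps but the earliest start with at least $N-2\Lambda$ units and make at least $1/(5\varepsilon)$ steps.
Hence the expected number of sweeps reached is $O(1)$.
Given that they are reached, the later sweeps lose at most
\begin{equation}
\label{eq:later}
\frac{1/3+o(1)}t+O\Big(\frac{\Lambda+t}N\Big).
\end{equation}

\emph{Case I.}
Here $(\Lambda+t)/N=o(1/t)$, and the first sweep loses at most $\Psi(J)$.
By (\ref{eq:later}) and Lemma~\ref{lem:regI}, (\ref{eq:phrase}) holds, since $1/3+0.7+2\cdot0.105<4/3$.

\emph{Case II.}
Suppose first that there is a reduction, and let it pass through intervals of $n^{(0)},n^{(1)},\dots$ units.
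We have $n^{(j+1)}=(1-\varepsilon)n^{(j)}+O(1)\le(1-\varepsilon/2)n^{(j)}$ and $\varepsilon n^{(j)}\ge k^3/2$.
Hence $\sum_j1/n^{(j)}=O(k^{-3})$, and
\begin{equation}
\label{eq:surv}
(1-\varepsilon)^j=(1+o(1))\,n^{(j)}/n^{(0)}.
\end{equation}
By Lemma~\ref{lem:d}, a step at $n^{(j)}$ loses $O(\varepsilon^{-1}(n^{(j)})^{-2})$.
Weighting by (\ref{eq:surv}), we find that the reduction, with its trimming, loses $O(k^{-3})/y$.

By (\ref{eq:surv}), a region $R$ of the reduction has probability $(1+o(1))|R|/|J|$.
Consider the regions of the reduction on one side of $J$, and let this side have length $D$.
Their lengths are monotone along the side.
Their hulls are distinct and shorter than $2D$, by (H1) and (H2).
Applying Lemma~\ref{lem:phi}~(ii) to each hull length $\ell$, and then Lemma~\ref{lem:phi}~(i) under the integral, we obtain
\[
\sum_R|\hull R|\,\varphi\Big(\frac{qt|R|}{|\hull R|}\Big)\le\gamma D+\alpha\sum_{\ell<2D}\ell\le(\gamma+4\alpha)D.
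\]
By Lemma~\ref{lem:regII}, the regions of the reduction contribute at most $(\gamma+6\alpha+o(1))/t=(1.33+o(1))/t$ to $\E\Psi(J')$.

After a reduction, the sweeps are reached with probability at most $2y_1/y$, and $k^3/2\le y_1\le k^3$.
So by (\ref{eq:first}) the first sweep contributes $O(k^{-3})/y$ to the loss.
Without a reduction, it contributes at most $(\varphi_0(y)+O(k^{-3})\min\{y,1\})/y$.

It remains to bound the loss of the later sweeps, and the part of $\E\Psi(J')$ that comes from the regions of all sweeps.
Given that a sweep starting with $n$ units is reached, each of its regions has probability $O(1/n)$ per unit of length.
By (H1) and (H2), the hulls of these regions have total length $O(kn)$.
By Lemma~\ref{lem:regII}, the sweep thus contributes $O(k/t)$ to $\E\Psi(J')$.
Together with (\ref{eq:later}), the remaining terms are $O(\varepsilon+k/t)=O(k^{-6})$, given that the sweeps are reached.
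This has probability at most $\min\{1,2k^3/y\}\le2k^3\min\{y,1\}/y$.

Adding everything, including the loss $o(1/t)$ of Lemma~\ref{lem:regII}, the left-hand side of (\ref{eq:phrase}) is at most
\[
\frac{\varphi_0(y)+O(k^{-3})\min\{y,1\}}y+\frac{1.33+o(1)}t\le\Psi(J)+\frac{4/3+o(1)}t.
\]
This proves (\ref{eq:phrase}).
\qed

\subsection{Sources without a Dominant Symbol}
\label{subsec:bal}

The goal of this subsection is the following lemma.

\begin{lemma}
\label{lem:bal}
If $\varepsilon>k^{-6}$, then $(L_k-H)\ln2\le(4/3+o(1))/N$.
\end{lemma}

\paragraph{The decision tree.}
Put $\eta:=k^{-7}$.
For items $1,\dots,r$ with probabilities $q_1\ge\dots\ge q_r$, define a binary tree $\TT(1,\dots,r)$ as follows.
If $r=1$, it is a leaf.
Otherwise let $M$ be the least index such that $q_{M+1}+\dots+q_r<\eta q_M$.
\begin{itemize}
\item If $M=1$, the root is called \emph{lopsided}. Its children are the \emph{head}, which is item $1$, and the \emph{tail} $\TT(2,\dots,r)$.
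\item If $M\ge2$, take a Huffman tree for $q_1,\dots,q_M$ in which $M-1$ and $M$ are siblings. Its internal nodes are called \emph{balanced}. If $M<r$, replace the leaf $M$ by $\TT(M,\dots,r)$, whose root is lopsided, and call its parent a \emph{pair node}.
\end{itemize}

\begin{lemma}
\label{lem:tree}
Each child of a balanced node has conditional probability at least $\eta/2$.
\end{lemma}
\pf{Lemma \ref{lem:tree}}
Let Huffman's algorithm merge the weights $u\le u'$.
Attaching the tail increases a weight by a factor of at most $1+\eta$, so the claim is clear if $u'\le2u$.
Let $u'>2u$.
Every node formed earlier has weight at most $2u$ (cf.\ \cite{Gallager}), so all current nodes other than $u$ are single items.
Hence $u'=q_j$ and $u=q_{j+1}+\dots+q_M$ for some $j<M$.
With the tail attached, the lighter child has weight $q_{j+1}+\dots+q_r\ge\eta q_j$, by the minimality of $M$.
\qed

To describe a source symbol, we go down the tree of all items of $\mu$.
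Its root is balanced, because $1-q_1\ge\min\{\varepsilon,1/2\}>\eta$.
On reaching a bundle, we choose a block by Lemma~\ref{lem:bundle} and go down the tree of the symbols of that block, which has no lopsided node.
The leaf of a symbol is identified with the root for the next symbol.
By Lemma~\ref{lem:tree}, a leaf of probability $q$ in one of these trees has depth at most $1+(2/\eta)\ln(1/q)$.
The trees have $O(N^{10})$ leaves, so the expected number of nodes visited per symbol is $O(k/\eta)$.

\paragraph{States.}
Put $B_0:=N^{0.02}$ and $B_1:=N^{0.1}$.
An end $e$ of an interval $I$ is \emph{$B$-safe} if $|e-z'|\ge B|v'|/N$ for every cell $v'$ whose midpoint $z'$ is interior to $I$.
This property passes to subintervals with the same end.

A \emph{state} is a node together with an interval $I$.
Unless the node is a bundle, we require that $I$ be a $k$-set and that both ends be $B_0$-safe.
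Each side of $I$ then has at least $B_0$ units of $\hull I$.
If the node is lopsided, we also require one end to be $B_1$-safe.
A cell meets all these requirements.
The \emph{charge} of a state is
\[
\chi:=P\,|\hull I|/|I|,
\]
where $P$ is the unconditional probability of reaching its node.

We start with the root and $[0,1)$.
Bundle states are handled by Lemma~\ref{lem:bundle}, balanced states by \emph{dividing}, and lopsided states by \emph{carving}.
In both operations, lengths are measured in units of $\hull I$, and all cuts are made between units.
So every source word receives a $k$-set, and we obtain a layout.

\paragraph{Dividing.}
Let $z$ be the center of $I$, let $b\ge B_0$ be the length of the shorter side, and put $\Delta:=b^{2/5}$.
We first follow a \emph{chain} of nodes whose ideal intervals contain $z$, starting with the given node and $I$.
Cut the ideal interval of the current node in proportion to the probabilities of its two children.
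At the end nearer to $z$, place the head if the node is lopsided, item $M-1$ if it is a pair node, and either child otherwise.
\begin{itemize}
\item If the cut is within $\Delta$ of $z$, both children become \emph{pieces}, and the chain stops.
\item Otherwise the child not containing $z$ becomes a piece. The other child is the next node of the chain, unless it is a bundle, in which case it also becomes a piece and the chain stops.
\end{itemize}
The chain may pass through several source symbols.

If the chain stopped at a cut within $\Delta$ of $z$, move that cut to $z$ by the map that fixes the ends of $I$ and is linear on both sides of the cut.
Then round each cut to the nearest multiple of $g$, where $g$ is the least power of two with $g\ge\max\{1,8B_1D/N\}$ and $D$ is the distance of that cut from $z$.

\begin{lemma}
\label{lem:divide}
When a state of charge $\chi$ is divided, the following statements hold.
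\begin{enumerate}[(i)]
\item Every lopsided node of the chain is the child of a pair node of the chain.
\item All pieces and all nodes of the chain receive $1+o(1)$ times their ideal lengths, and $P\cdot\mathrm{loss}=O(N^{-1.004})\chi$.
\item The pieces are states. A piece other than a bundle has charge at most $2+o(1)$ times the probability of its parent node.
\end{enumerate}
\end{lemma}
\pf{Lemma \ref{lem:divide}}
(Proof of (i))
Suppose that the chain passes from a pair node to its lopsided child.
Let this child have ideal length $n$, and let its tail have ideal length $w\le\eta n$.
Item $M-1$ is at least as long as the head, and it lies at the end nearer to $z$.
So $z$ lies beyond the cut by at most $w/2$.
As the chain did not stop, and as both sides of $z$ are at least as long as item $M-1$, we have
\begin{equation}
\label{eq:lop}
w>2\Delta,\qquad b\ge n/2.
\end{equation}
At the next node, $z$ lies in the head, at distance more than $w$ from the cut.
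Thus the chain never moves to a tail, which proves (i).

(Proof of (ii))
Every node of the chain has ideal length at least $\Delta\ge N^{0.008}$.
By (i) and Lemma~\ref{lem:tree}, the chain therefore has $O(k/\eta)$ nodes.
The piecewise linear map changes each side by at most $\Delta$.
So it has slopes $1+O(\Delta/b)$ and contributes $O(\Delta^2/b)=O(N^{-0.004})$ to the sum in (\ref{eq:chi}).

Consider a piece of ideal length $w$ whose parent has ideal length $n\le N$.
Rounding changes its length by $O(\kappa)$, where $\kappa:=1+B_1n/N$.
Unless the piece is a tail, $w\ge\eta n/2$, and so
$\kappa^2/w=O((\Delta^{-1}+N^{-0.8})/\eta)$.
If it is a tail, then $w>2\Delta\ge n^{2/5}$ by (\ref{eq:lop}), and so
$\kappa^2/w=O(\Delta^{-1}+N^{-0.2})$.
Hence $\kappa/w=o(1)$, and the sum of $\kappa^2/w$ over all pieces is $O(N^{-0.004})$.
Now (\ref{eq:chi}) proves (ii), since $I$ has $NP/\chi$ units.

(Proof of (iii))
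A piece other than a bundle lies on one side of $z$.
By (H1), its hull is less than twice as long as the interval of its parent.
With (ii), this gives the bound on the charge.

Such a piece has at least one new end, and it suffices to show that each new end $e$ is $B_1$-safe.
Let $g$ and $D$ belong to this cut, so that $|e-z|\le2D$.
Let $v'$ be a cell whose midpoint $z'$ is interior to the piece.
If $|v'|\le g$, then $e$ is a multiple of $|v'|$, and $|e-z'|\ge|v'|/2$.
Otherwise $z'$ is a multiple of $g$, and $|e-z'|\ge g\ge4B_1|e-z|/N$.
Since $|v'|/2\le|z'-z|$, we then get
\[
\frac{B_1|v'|}N\le\frac{2B_1}N\big(|e-z|+|e-z'|\big)\le|e-z'|,
\]
as required.
\qed

\paragraph{Carving.}
Let a lopsided state have $n\ge2B_0$ units, and let $w\le\eta n$ be the ideal length of its tail.
Place the tail at a $B_1$-safe end $e$.
If $w\le N^{0.06}$, give it $\lceil w\rceil$ units; we call this carving \emph{short}.
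Otherwise cut at the first multiple of $g_0$ at distance at least $w$ from $e$, where $g_0$ is the power of two in $[B_0,2B_0)$.
The head receives the rest.

\begin{lemma}
\label{lem:carve}
Carving produces two states.
Suppose that we carve a lopsided state of charge $\chi$, and keep carving the tail as long as it is lopsided.
Then the sum of $P\cdot\mathrm{loss}$ over these carvings is at most $(1+o(1))\chi/N$, and the states produced have total charge $O(k)\chi$.
\end{lemma}
\pf{Lemma \ref{lem:carve}}
The tail keeps the end $e$, so we only have to check that the new cut $e'$ is $B_0$-safe.
Let $v'$ be a cell whose midpoint $z'\ne e'$ is interior to $I$; then $|v'|\le N$.
If the carving is not short, then $|e'-z'|\ge\min\{g_0,|v'|/2\}\ge B_0|v'|/N$.
If it is short and $|v'|\le N/B_0$, then $|e'-z'|\ge\min\{1,|v'|/2\}\ge B_0|v'|/N$.
If it is short and $|v'|>N/B_0$, then
\[
|e'-z'|\ge\frac{B_1|v'|}N-2N^{0.06}\ge(B_1-2N^{0.08})\frac{|v'|}N\ge\frac{B_0|v'|}N.
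\]

A short carving loses at most $\ln((n-w)/(n-w-1))=(1+o(1))/n$.
Any other carving loses $O(B_0^2/w)/n=O(N^{-0.02})/n$ by (\ref{eq:chi}).
So a carving of a state of charge $\chi'$ has $P\cdot\mathrm{loss}\le(1+o(1))\chi'/N$ if it is short, and $P\cdot\mathrm{loss}=O(N^{-0.02})\chi'/N$ otherwise.
In both cases the head receives $1+o(1)$ times its ideal length, so its charge is at most $2\chi'$.

Let $I_0=I,I_1,\dots$ be the successive intervals, where $I_{j+1}$ is the tail of $I_j$.
Tails are rounded up, so the ratio of probability to length does not increase, and the charge at $I_j$ is at most $\chi|\hull{I_j}|/|\hull I|$.
We have $|I_{j+1}|\le|I_j|/2$ and $|\hull{I_j}|\le\min\{|\hull I|,N|I_j|\}$.
Therefore these charges sum to $O(k)\chi$, and the carvings that are not short contribute $o(\chi/N)$.

After a short carving of $I_j$, the center of $I_{j+1}$ is within $2N^{0.06}$ units of a $B_1$-safe end.
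Hence $|\hull{I_{j+1}}|\le2N^{-0.04}|\hull{I_j}|$.
So the states at which short carvings occur have total charge at most $(1+o(1))\chi$.
\qed

\pf{Lemma \ref{lem:bal}}
Let $T$ be a large multiple of $18$, and consider the operations that start before the $T$-th symbol is complete.
By Lemma~\ref{lem:layout}, it suffices to bound their total loss by $(4/3+o(1))T/N$.

The bundles contribute $O(kN^{-2})T$, and the charge of a block equals its probability.
By Lemmas~\ref{lem:divide}~(iii) and \ref{lem:carve}, the states that are divided have total charge $O(k^2/\eta)T$.
So dividing contributes $o(T/N)$.
By Lemma~\ref{lem:carve}, it remains to show that the lopsided pieces have total charge at most $(4/3+o(1))T$.

By Lemma~\ref{lem:divide}~(i), a lopsided piece is either the lopsided child of a pair node, or the tail of that child when the child is on the chain.
Thus each pair node $\Pi$ gives rise to at most one lopsided piece, and
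\begin{equation}
\label{eq:pair}
\text{the charge of this piece is at most }(2+o(1))\Pr[\Pi].
\end{equation}
Let $M\ge2$ and $r$ refer to the list of all items of $\mu$.
If $M=r$, there are no pair nodes.
Otherwise the parent of item $M-1$ is a pair node, which we call \emph{principal}.
The other pair nodes lie in nested tails.
Their total probability per symbol is at most $\eta+\eta^2+\cdots=o(1)$, so by (\ref{eq:pair}) we may ignore them.

\emph{The case $M\ge3$.}
The principal pair node has probability at most $q_{M-1}+q_M+\eta\le2/3+\eta$ per symbol, and (\ref{eq:pair}) gives the claim.

\emph{The case $M=2$.}
Now the principal pair node is the root.
Fix a source word $\pmb x$ whose length is a multiple of $18$, and consider the roots reached after the words $\pmb x\pmb u$ with $|\pmb u|<18$.
Call $\pmb u$ \emph{ordinary} if each of its letters is itself item $1$ or item $2$.
Bundles have probability at most $1/k$, so a letter fails this condition with probability at most $\eta+2/k$.
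By (\ref{eq:pair}), the words $\pmb u$ that are not ordinary contribute $o(\mu(\pmb x))$.

There are fewer than $2^{18}$ ordinary words.
Along each of them, and on to its lopsided piece if it has one, the ratio of probability to length changes by a factor $1+o(1)$ at each of boundedly many edges.
This follows from Lemma~\ref{lem:divide}~(ii) and from the estimate for the head in a carving.
So such a piece $I$ has charge $(1+o(1))\mu(\pmb x)|\hull I|/D$, where $D:=|A(\pmb x)|$.

The hulls of these pieces are distinct.
For disjoint pieces this is (H2).
If one piece descends from another, it has a smaller hull, because it lies in one half of the hull of the state that was divided to produce it.
These hulls have their midpoints in $A(\pmb x)$, and they are shorter than $2D$ by (H1).
Those of a given length $\ell$ have total length at most $D+\ell$.
At most $19$ powers of two lie in $(2^{-18}D,2D)$, and their sum is less than $4D$.
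The shorter hulls have total length at most $D$.
So all the hulls have total length at most $24D$.
The total charge is therefore at most $(24+o(1))\mu(\pmb x)$.
Summing over $\pmb x$ gives $(24/18+o(1))T$, as claimed.
\qed

\subsection{Proof of Theorem \ref{thm:red}}
\label{subsec:final}

\pf{Theorem \ref{thm:red}}
If $\varepsilon>1/N$, then Lemmas~\ref{lem:skew} and \ref{lem:bal} give
\[
L_k-H\le\frac{4/3+o(1)}{2\ln2}\cdot2^{1-k}=(0.9617\ldots+o(1))\,2^{1-k},
\]
uniformly in the source.
This is at most $0.97\cdot2^{1-k}$ for all $k$ beyond an absolute constant $k_0$.
If $\varepsilon\le1/N$, then $L_k-H<2^{1-k}$ by Lemma~\ref{lem:det}~(i).

Conversely, Theorem~\ref{thm:gain} and $L_\Huff\ge1$ give $L_k\ge2^{1-k}$ for every $k\ge1$ and every source.
For fixed $\sigma$, we have $H\to0$ as $\varepsilon\to0$.
Hence the supremum equals $2^{1-k}$.
\qed

\section{Conclusion}
\label{sec:conclusion}

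This paper studied how much $k$ bits of decoding delay are worth for an i.i.d.\ source when any finite number of code tables is allowed.
Theorem~\ref{thm:gain} shows that, for every $k\ge1$, the supremum of the gain over the Huffman code is $1-2^{1-k}$; the optimality of the Huffman code for $1$-bit delay is its first case.
Theorem~\ref{thm:red} shows that, for all sufficiently large $k$, the worst-case redundancy is $2^{1-k}$ and is approached only by almost deterministic sources.
The same value holds for $k=1,2$ by \cite{HI1,HI2,Hu}.
For $3\le k<k_0$ we have proved the lower bound, and the upper bound only for sources with a symbol of probability at least $1-2^{-k}$.

\section*{Appendix A}

\subsection*{Proof of Lemma \ref{lem:d}}

(Proof of (i))
Write $m=m(y)$ and $d=d(y)$.
From $d=\int_m^y\ln(u/m)\,du$, and from $\ln u\le2(u-1)/(u+1)$ for $u\le1$, we get
\begin{equation}
\label{eq:dbound}
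d\le\frac{(y-m)^2}{2m}\quad(y\ge m),\qquad d\le\frac{(m-y)^2}{m+y}\quad(y\le m).
\end{equation}
For $y\ge m$ we have $y-m<1/2$, so $d\le1/8$.
For $y\le m$ with $m\ge2$ we have $m-y\le2/3$ and $m+y\ge10/3$, so $d\le2/15$.
For $1/2\le y\le1$ we get $d\le1/6$.
This proves the second claim.

Put $c:=y|y-m|/m$.
If $y\ge m$, then $c$ is largest at the right end of the range of $y$, where it equals $2m(m+1)/(2m+1)^2<1/2$.
So $y^2d/m\le c^2/2\le1/8$.
If $y\le m$, then $y^2d/m\le c^2m/(m+y)$.
For $m=1$ this is at most $1/16$.
For $m\ge2$ both factors are largest at the left end of the range, where $c=2m(m-1)/(2m-1)^2$.
This gives $(4/9)^2\cdot3/5$ for $m=2$, and at most $(1/4)(5/9)$ for $m\ge3$.
Thus $d/m\le0.14/y^2$ in all cases.

The bound $d/m\le0.105/y$ follows from this for $y\ge4/3$, and from (\ref{eq:dbound}) for $1\le y\le4/3$.
On $(0,1)$, the function $yd=y(1-y+y\ln y)$ has the derivative $1-y+2y\ln y$.
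This derivative is convex, tends to $1$ at $0$, is negative at $0.3$, and vanishes at $1$.
So the maximum is attained at a zero $y<0.3$ of the derivative, where $yd=y(1-y)/2\le0.105$.
Finally, $d/m\le1$ is clear for $y\le1$, and it follows from the other bounds for $y\ge1$.

(Proof of (ii))
With $q=m/n$, the loss is
\[
\varepsilon\ln\frac\varepsilon q+(1-\varepsilon)\ln\frac{1-\varepsilon}{1-q}
\le\varepsilon\ln\frac\varepsilon q+(1-\varepsilon)\frac{q-\varepsilon}{1-q}
=\frac{d(\varepsilon n)}n+\frac{(q-\varepsilon)^2}{1-q}.
\]
It remains to use $|q-\varepsilon|<1/n$ and $q\le1/2$.
\qed

\subsection*{Proof of Lemma \ref{lem:phi}}

(Proof of (i))
Let $u$ be the minimum of $0.3$ and of all $y_i\ge0.15$.
The members below $0.15$, in decreasing order, are at most $u/2,u/4,\dots$.
The other members, in increasing order, are at least $u,2u,4u,\dots$.
Bounding the first four or the first three of the latter terms by $0.105$, we get
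\[
\sum_i\varphi_0(y_i)\le0.7u+\min\Big\{0.42+\frac{0.21}{8u},\ 0.315+\frac{0.21}{4u}\Big\}.
\]
With the first alternative, the right-hand side is convex and equals $0.7$ at $u=0.15$ and $u=0.25$.
With the second, it is convex and equals $0.7$ at $u=0.25$ and $u=0.3$.
Hence $\sum_i\varphi_0(y_i)\le0.7$.
Also $\sum_{y_i\le t}\min\{y_i,1\}\le k+3$, since $t\le N$.

(Proof of (ii))
The function $\varphi$ is unimodal and $w$ is monotone.
So for $0<u<\alpha$, the set $\{\xi\in R:\varphi(w(\xi))>u\}$ is an interval.
If its length is $D$, it contains at most $D/\ell+1$ of the points $z_i$.
Integrating over $u$ gives the claim.
\qed

\section*{Appendix B}
\subsection*{List of Notations}

\begin{tabular}{lp{12cm}}
$N$ & $2^k$, Section \ref{sec:prelim}.\\
$\a,\ \varepsilon,\ \nu$ & a most probable symbol, $1-\mu(\a)$, and the conditional distribution of the other symbols, Section \ref{sec:prelim}.\\
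$\mathcal F_k,\ L_k$ & the class of codes and its optimal average codeword length, Definition \ref{def:class}.\\
$[\pmb w],\ \hull X$ & the cell of $\pmb w$ and the hull of $X$, Section \ref{sec:prelim}.\\
$A(\pmb x)$ & the $k$-set of $\pmb x$ in a layout, Section \ref{sec:prelim}.\\
$t,\ \Lambda$ & $\varepsilon N$ and the range of the random offset, Subsection \ref{subsec:skew}.\\
$m(y),\ d(y)$ & the rounding rule and its cost, Subsection \ref{subsec:skew}.\\
$\varphi,\ \alpha,\ \gamma$ & the function and the constants of Lemma \ref{lem:phi}.\\
$y(J),\ \Psi(J),\ \omega(J)$ & defined after Lemma \ref{lem:phi}.\\
$\eta,\ B_0,\ B_1$ & $k^{-7}$, $N^{0.02}$, and $N^{0.1}$, Subsection \ref{subsec:bal}.\\
$\chi$ & the charge of a state, Subsection \ref{subsec:bal}.
\end{tabular}

\end{document}
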